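\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{dialogue}
\usepackage[hidelinks]{hyperref}

\newcommand{\K}{{\sf K}}
\newcommand{\B}{{\sf B}}
\newcommand{\N}{{\sf N}}
\newcommand{\alt}{\mathrm{alt}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\val}{\mathit{val}}
\newcommand{\leaf}{\mathit{leaf}}
\renewcommand{\phi}{\varphi}

\renewenvironment{proof}{\begin{trivlist}\item\noindent{\sc Proof.}}{\hfill$\Box$\end{trivlist}}

\begin{document}

\title{How Often Can Data Change a Trust-Based Belief?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A public announcement of data can make an agent give up a trust-based belief or replace it with the opposite one. We ask how many times this can happen to the same belief, over all models, when infinitely many data variables are available. If a formula with $n$ distinct belief subformulae can change its truth value $2^n$ times, then in some model it changes its value infinitely often. This threshold is exact if enough atomic propositions are unaffected by announcements, and its exponent is always optimal up to a factor of two. For reversals, in which a consistent belief is replaced with the opposite consistent belief, the threshold is $2^{2^{\Theta(n)}}$. We also characterise the number of changes syntactically and show that it is EXPTIME-complete to decide whether either number is finite.
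\end{abstract}

\section{Introduction}\label{intro section}

\begin{dialogue}
\speak{Emergency Alert} {Ballistic missile threat inbound to Hawaii. Seek immediate shelter. This is not a drill.}
\end{dialogue}

This message reached phones across Hawaii on the morning of January 13, 2018. There was no missile, and the correction came 38 minutes later~\cite{fcc18}. Let data variable $s$ stand for the alert. In the logic of Jiang, Naumov, and Zhang~\cite{jnz25}, formula $\B^T_X\phi$ says that an agent who trusts dataset $T$ and sees dataset $X$ believes $\phi$. That is, $\phi$ holds in each world in which $T$ is trustworthy and which agrees with the current world on $X$ and on the public data. We write $\K_X$ for $\B^\varnothing_X$. Once the alert is public,
$$
\B^s_\varnothing(\mbox{``a missile is inbound''}).
$$
Announcements only rule out worlds. Thus, they can make the beliefs of an agent who keeps trusting $s$ inconsistent, but they cannot make this formula false again. It changes its truth value at most once.

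Beliefs about beliefs behave differently. Imagine that data variable $z$ is the log of a radar station. Formula $\B^s_z\bot$ says that whoever sees the log cannot consistently trust the alert. Hence, the formula
\begin{equation}\label{oscillator}
o=\K_\varnothing\neg\B^s_z\bot
\end{equation}
says that the log is publicly known not to refute the alert. Consider the model in Figure~\ref{radar figure}, whose actual world is $w$. Suppose that successive announcements rule out $w_0,w_1,w_2,\dots$, one at a time. At first, formula $o$ is true. After $w_0$ is ruled out, it is false, because log 0 is still possible and now refutes the alert. After $w_1$ is ruled out, it is true again. This goes on forever.

\begin{figure}[ht]
\centering
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lccccccccc}
\toprule
world & $w$ & $w'$ & $w_0$ & $w_1$ & $w_2$ & $w_3$ & $w_4$ & $w_5$ & $\dots$\\
\midrule
value of $z$ & $*$ & $*$ & 0 & 0 & 1 & 1 & 2 & 2 & $\dots$\\
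$s$ is trustworthy & no & yes & yes & no & yes & no & yes & no & $\dots$\\
\bottomrule
\end{tabular}
\caption{A model in which formula $o$ can change its value infinitely often.}\label{radar figure}
\end{figure}

This paper is about what lies between these two examples. Suppose that we have watched a belief come and go many times. At what point can we conclude that the meaning of the belief puts no limit on this process?

There are two things to count. A {\em change} is a passage between believing $\phi$ and not believing $\phi$. A {\em reversal} is a passage between consistently believing $\phi$ and consistently believing $\neg\phi$, possibly through a period of suspended judgement. For a belief with $n$ belief subformulae, the answer is exponential in $n$ for changes and doubly exponential for reversals.

\section{Related Literature}\label{literature section}

Modality $\B^T_X$ is due to Jiang and Naumov~\cite{jn24}, and public announcements of data to van Eijck, Gattinger, and Wang~\cite{vgw17}. The two are combined in~\cite{jnz25}. Section~6 of that paper asks whether one announcement can remove a belief and whether it can produce the opposite belief, and gives examples of both. Our two counts are the quantitative versions of these two questions.

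It is known that truth values can oscillate. {\AA}gotnes, van Ditmarsch, and Wang~\cite{adw18} give a formula that can follow any binary sequence under its own repeated announcement. Yamada classifies the patterns that repeated announcement of a formula can force on it~\cite{y26a} and studies the stabilisation of truth, knowledge, and belief~\cite{y26b}. Baltag and Smets study cycles under iterated belief revision~\cite{bs09}. These works start from the announcements. We start from the observed formula, allow arbitrary announcements, and bound the length of an oscillation that cannot be made infinite.

Positive formulae are preserved by announcements~\cite{dk06}, and in basic modal logic they capture preservation under submodels~\cite{anb98}. The link between Boolean combinations and alternating chains goes back to Hausdorff and was developed in logic by Addison~\cite{a65}. The closest modal results are those of Lutz, Piro, and Wolter~\cite{lpw11}. They observe that invariance under mutual simulation characterises Boolean combinations of $\mathcal{EL}$-concepts, and they prove that the global form of this invariance is EXPTIME-complete for $\mathcal{ALC}$-TBoxes. Our Theorems~\ref{positive theorem} and~\ref{complexity theorem} belong to this line of work. Those results say when a Boolean combination exists, while our thresholds say how many components it needs.

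Bounds on finite alternation have been studied for words ordered by the subsequence relation. Holub, Masopust, and Thomazo~\cite{hmt14} give upper and lower bounds, exponential in the size of the alphabet, on the height of finite alternating ``towers'' between two regular languages. We are not aware of such bounds for a modal logic.

Several of our tools are borrowed. The number $2^n-1$ and the parity of a maximum are familiar from the study of bounded queries to NP~\cite{b91,k88}. Our tree construction is that of~\cite{fhv92,jnz25}, with nodes labelled by runs of types as in many-dimensional modal logic~\cite{gkwz03}. Our algorithm is a form of type elimination~\cite{p79}.

\section{Contribution and Outline}

We assume throughout that there are infinitely many data variables and that each formula mentions finitely many of them. The parameter $n$ is the number of distinct subformulae of the form $\B^T_X\psi$, counted after announcement modalities have been moved inwards. All counts are suprema over all models. Our main results are two thresholds.

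\begin{enumerate}
\item A formula that can change $2^n$ times can change infinitely often in some model (Theorem~\ref{change theorem}). Exactly $2^n-1$ changes are attained with $n$ belief subformulae if $n$ atomic propositions are unaffected by announcements, and with $2n$ belief subformulae in any case (Theorem~\ref{change lower theorem}).
\item A belief that can be reversed $2^{2^{4n+5}}$ times can be reversed infinitely often in some model (Corollary~\ref{reversal corollary}). For each $m\ge 1$, some belief with $O(m)$ belief subformulae admits at least $2^{2^m-1}$ reversals, but only boundedly many (Theorem~\ref{reversal lower theorem}).
\end{enumerate}

The first bound looks like a pigeonhole principle: after $2^n$ changes, some combination of beliefs has occurred twice. The second result shows that the segment between two such occurrences cannot, in general, be repeated at will. The proof of the first bound instead glues all stages into a single model.

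Sections~\ref{model section} and~\ref{syntax section} recall the logic, and Section~\ref{revision section} states the question formally. The thresholds are proved in Sections~\ref{change section} and~\ref{reversal section}. Section~\ref{positive section} turns them into bounds on definitions and separators built from positive formulae. Section~\ref{algorithm section} gives the decision procedure.

\section{Trustworthiness Model}\label{model section}

Fix a countably infinite set $V$ of data variables and a countably infinite set of atomic propositions. Subsets of $V$ are called datasets. We also fix a set $P$ of atomic propositions, which we call {\em permanent}.

\begin{definition}\label{model}
A trustworthiness model consists of
\begin{enumerate}
\item a set $W$ of worlds,
\item an equivalence relation $\sim_x$ on $W$ for each $x\in V$,
\item a set $\mathcal{T}_w\subseteq V$ of trustworthy variables for each $w\in W$,
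\item a set $\pi(p)\subseteq W\times\mathcal{P}(V)$ for each atomic proposition $p$, such that, if $p\in P$, then whether $(w,U)\in\pi(p)$ does not depend on $U$.
\end{enumerate}
\end{definition}

The models of~\cite{jnz25} are those with $P=\varnothing$. In the tradition of Public Announcement Logic, all atomic propositions are permanent. Unless stated otherwise, our results hold for every choice of $P$. By $\sim_X$ we denote the intersection of the relations $\sim_x$ for $x\in X$, and we call its equivalence classes {\em $X$-classes}. In particular, all worlds lie in one $\varnothing$-class.

\section{Syntax and Semantics}\label{syntax section}

Formulae are given by the grammar
$$
\phi::=\bot\;|\;p\;|\;\neg\phi\;|\;\phi\to\phi\;|\;\B^T_X\phi\;|\;[X]\phi,
$$
where $T$ and $X$ are finite datasets. The other connectives are abbreviations. We omit braces and commas in datasets, as in $\B^t_{xy}$. A {\em belief} is a formula of the form $\B^T_X\phi$. In the next definition, taken from~\cite{jnz25}, $U$ is the set of variables announced so far.

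\begin{definition}\label{sat}
The relation $w,U\Vdash\phi$ has the usual Boolean clauses and the following ones:
\begin{enumerate}
\item $w,U\Vdash p$ if $(w,U)\in\pi(p)$,
\item $w,U\Vdash\B^T_X\phi$ if $u,U\Vdash\phi$ whenever $w\sim_{X\cup U}u$ and $T\subseteq\mathcal{T}_u$,
\item $w,U\Vdash[X]\phi$ if $w,U\cup X\Vdash\phi$.
\end{enumerate}
\end{definition}

Validity, satisfiability, and equivalence refer to all models, worlds, and datasets $U$. Announcements can be moved inwards, as the axioms of~\cite{jnz25} suggest. Let $p^Y$ be $p$ if $p\in P$ and $[Y]p$ otherwise. Let the operation $(\cdot)^Y$ commute with the Boolean connectives, and put
$$
(\B^T_X\phi)^Y=\B^T_{X\cup Y}\phi^Y,\qquad ([X]\phi)^Y=\phi^{X\cup Y}.
$$
By induction, $\phi^Y$ is equivalent to $[Y]\phi$. Thus, $\phi$ is equivalent to its {\em normal form} $\phi^\varnothing$, which can be computed in polynomial time. From now on, we identify formulae with their normal forms. They are built by Boolean connectives and belief modalities from {\em permanent atoms} $p\in P$ and {\em volatile atoms} $[Y]p$ with $p\notin P$.

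The {\em belief subformulae} of $\phi$ are the distinct subformulae of its normal form that are beliefs, including $\phi$ itself if it is one. Their number is at most the number of occurrences of $\B$ in the original formula.

\section{Belief Revision}\label{revision section}

\begin{definition}\label{realisable}
A finite or infinite sequence of formulae $\phi_0,\phi_1,\dots$ is realisable if there are a world $w$ of a trustworthiness model and datasets $U_0\subseteq U_1\subseteq\dots$ such that $w,U_i\Vdash\phi_i$ for each $i$.
\end{definition}

Subsequences of realisable sequences are realisable. Let $\alt(\alpha,\beta)\in\mathbb{N}\cup\{\infty\}$ be the supremum of all $k$ such that at least one of the two sequences $\alpha,\beta,\alpha,\dots$ and $\beta,\alpha,\beta,\dots$ with $k+1$ terms is realisable. The supremum of the empty set is $0$. We say that $\alpha$ and $\beta$ {\em oscillate} if the infinite sequence $\alpha,\beta,\alpha,\dots$ is realisable.

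\begin{definition}\label{counts}
The number of changes of a formula and the number of reversals of a belief are
\begin{align*}
\ch(\phi)&=\alt(\phi,\neg\phi),\\
\rev(\B^T_X\phi)&=\alt(\B^T_X\phi\wedge\neg\B^T_X\neg\phi,\;\B^T_X\neg\phi\wedge\neg\B^T_X\phi).
\end{align*}
\end{definition}

The second conjuncts are needed because an agent with inconsistent beliefs believes both $\phi$ and $\neg\phi$.

\medskip\noindent
{\bf Question:} {\em how large can these two numbers be if they are finite?}
\medskip

We first restate the question without announcements. A {\em structure} $S$ consists of items 1--3 of Definition~\ref{model}, a distinguished world called the {\em root}, and an arbitrary truth value for each atom in each world. Truth of a formula, $S,u\models\phi$, is defined by the Boolean clauses and by the following one: $S,u\models\B^T_X\psi$ if $S,v\models\psi$ whenever $u\sim_X v$ and $T\subseteq\mathcal{T}_v$. When no world is mentioned, as in $S\models\phi$, we mean the root. A {\em substructure} is the restriction of a structure to a set of worlds that contains the root.

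\begin{definition}\label{chain}
A chain is a finite or infinite sequence of structures $S_0,S_1,\dots$, called stages, with a common root and with sets of worlds $W_0\supseteq W_1\supseteq\dots$, such that each $S_i$ inherits from $S_0$ the relations $\sim_x$, the sets $\mathcal{T}_u$, and the values of the permanent atoms.
\end{definition}

No condition is imposed on volatile atoms. In a finite chain, the root can be moved to any world of the last stage.

\begin{lemma}\label{chain lemma}
A sequence $\phi_0,\phi_1,\dots$ of formulae from a finite set is realisable iff there is a chain such that $S_i\models\phi_i$ for each $i$.
\end{lemma}
\begin{proof}
$(\Rightarrow):$ Given $w$ and $U_0\subseteq U_1\subseteq\dots$, let $S_i$ be the restriction of the model to the $U_i$-class $W_i$ of the root $w$. Give each atom in world $u$ the value that it has at $u,U_i$. For $u\in W_i$, we have $u\sim_{X\cup U_i}v$ iff $v\in W_i$ and $u\sim_Xv$. Thus, by induction on $\phi$, for each $u\in W_i$,
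\begin{equation}\label{restriction}
u,U_i\Vdash\phi\quad\mbox{iff}\quad S_i,u\models\phi.
\end{equation}

\noindent$(\Leftarrow):$ Let $V_0$ be the finite set of variables in the given formulae. Choose distinct $z_1,z_2,\ldots\notin V_0$ and put $U_i=\{z_1,\dots,z_i\}$. Take the worlds, relations, sets $\mathcal{T}_u$, and permanent atoms from $S_0$, but let $u\sim_{z_i}v$ mean that both or neither of $u,v$ belong to $W_i$. For $p\notin P$, put
$$
\pi(p)=\{(u,U_i\cup Y)\;|\;Y\subseteq V_0,\ u\in W_i,\ S_i,u\models[Y]p\}.
$$
The set $U_i\cup Y$ determines both $i$ and $Y$, and the $U_i$-class of the root is $W_i$. Hence, the first part of the proof, applied to this model, returns the given chain as far as the variables and atoms of our formulae are concerned. It remains to use~(\ref{restriction}).
\end{proof}

The proof shows that it is always enough to announce one Boolean variable at each step. We use Lemma~\ref{chain lemma} below without further mention.

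A formula is {\em positive} if it is built from $\top$, $\bot$, permanent atoms, and negations of permanent atoms by $\wedge$, $\vee$, and the modalities $\B^T_X$. The next two lemmas follow by a direct induction on the formula.

\begin{lemma}\label{persistence}
If $\gamma$ is positive, $i\le j$, and $u$ is a world of stage $S_j$ of a chain, then $S_i,u\models\gamma$ implies $S_j,u\models\gamma$.
\end{lemma}

\begin{lemma}\label{morphism}
Let $g$ map the worlds of $S$ to worlds of $S'$, preserving the values of the atoms of $\phi$. Suppose that, for each belief subformula $\B^T_X\psi$ of $\phi$ and each world $u$, the image of the $X$-class of $u$ is the $X$-class of $g(u)$, and $T$ is trustworthy in $u$ iff it is trustworthy in $g(u)$. Then, $S,u\models\phi$ iff $S',g(u)\models\phi$.
\end{lemma}

In the models of~\cite{jnz25}, trust is the only reason why our question is non-trivial. Without it, each of the two numbers is $0$ or $\infty$.

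\begin{proposition}
If $\alpha$ and $\beta$ are satisfiable, contain no permanent atoms, and use modalities $\B^T_X$ only with $T=\varnothing$, then they oscillate.
\end{proposition}
\begin{proof}
Let $S\models\alpha$ and $S'\models\beta$. Take the product of their sets of worlds, with coordinatewise relations, with the pair of roots as the root, with empty sets $\mathcal{T}_u$, and with all permanent atoms false. Read the volatile atoms from the first coordinate at even stages and from the second at odd stages. By Lemma~\ref{morphism}, applied to the projections, this chain realises $\alpha,\beta,\alpha,\dots$
\end{proof}

\section{Changes of Belief}\label{change section}

We first define sums of structures and establish two of their properties. We then derive the threshold and show that it is attained.

\subsection{Sum of Structures}

\begin{definition}\label{sum}
Consider a nonempty family of structures whose roots have the same trustworthy variables and satisfy the same atoms. Their sum is obtained from disjoint copies of these structures by identifying the roots. For each $x\in V$, the $\sim_x$-classes of the roots are merged into one class, and all other $\sim_x$-classes are kept.
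\end{definition}

We write $S\oplus S'$ for the sum of two structures and $\omega S$ for the sum of countably infinitely many copies of $S$. Each summand is a substructure of the sum. Because the summands share only the root, for each dataset $X$:
\begin{enumerate}
\item[(S1)] the $X$-class of the root is the union of its $X$-classes in the summands;
\item[(S2)] an $X$-class of a summand that does not contain the root is also an $X$-class of the sum.
\end{enumerate}
For (S2), note that such a class is contained in a $\sim_x$-class, for some $x\in X$, that does not contain the root and is therefore kept.

\subsection{Properties of the Sum}

\begin{lemma}\label{copies}
$\omega S\models\phi$ iff $S\models\phi$, for each formula $\phi$.
\end{lemma}
\begin{proof}
By (S1) and (S2), the map that sends each copy of a world to its original satisfies the assumptions of Lemma~\ref{morphism}.
\end{proof}

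Fix a formula $\phi$. List its belief subformulae as $\sigma_1,\dots,\sigma_n$, where $\sigma_k=\B^{T_k}_{X_k}\psi_k$, so that all belief subformulae of $\psi_k$ precede $\sigma_k$. The {\em rank} of a structure $S$ is the number
$$
r(S)=\sum_{k\,:\,S\not\models\sigma_k}2^{n-k}\;\in\;\{0,\dots,2^n-1\}.
$$
Adding worlds to a structure can move its rank in either direction. The key observation is that adding a summand cannot decrease it.

\begin{lemma}\label{rank}
If $S$ is a summand of $G$, then $r(S)\le r(G)$.
\end{lemma}
\begin{proof}
Suppose that the ranks differ. Let $k$ be the least index such that $S$ and $G$ disagree on $\sigma_k$ at the root.

We show by induction on $j<k$ that $S$ and $G$ agree on $\sigma_j$ in {\em every} world $u$ of $S$. If $u$ is in the $X_j$-class of the root, then, in both structures, $\sigma_j$ has the same value in $u$ as in the root. Thus, the claim follows from the choice of $k$. Otherwise, by (S2), world $u$ has the same $X_j$-class in both structures. By the induction hypothesis, they agree on $\psi_j$ throughout this class. Hence, they agree on $\sigma_j$ in $u$.

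It follows that $S$ and $G$ agree on $\psi_k$ in every world of $S$. Thus, a world that refutes $\sigma_k$ at the root of $S$ would also refute it at the root of $G$. Since the structures disagree on $\sigma_k$, we have $S\models\sigma_k$ and $G\not\models\sigma_k$. Therefore, the most significant binary digit in which the ranks differ is 0 in $r(S)$ and 1 in $r(G)$.
\end{proof}

\subsection{Upper Bound: Final Step}

\begin{theorem}[threshold for changes]\label{change theorem}
If formula $\phi$ has $n$ belief subformulae and $\ch(\phi)\ge 2^n$, then $\phi$ and $\neg\phi$ oscillate.
\end{theorem}
\begin{proof}
Let $L=2^n$, and let $S_0,\dots,S_L$ be a chain in which consecutive stages disagree on $\phi$. Let $S_i^\circ$ be $S_i$ with all volatile atoms made false everywhere. If $S_i$ and $S_i^\circ$ disagree on $\phi$ for some $i$, then the chain $S_i,S_i^\circ,S_i,S_i^\circ,\dots$ proves the theorem. Otherwise, replace each $S_i$ with $S_i^\circ$. Each stage is now a substructure of all earlier stages.

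Put $G_L=S_L$ and $G_i=S_i\oplus G_{i+1}$ for $i<L$. By Lemma~\ref{rank},
$$
2^n-1\ge r(G_0)\ge r(G_1)\ge\dots\ge r(G_L)\ge 0.
$$
Hence, $r(G_i)=r(G_{i+1})$ for some $i$. The roots of $G_i$ and $G_{i+1}$ satisfy the same atoms and the same belief subformulae, so they agree on $\phi$. At the same time, $S_i$ and $S_{i+1}$ disagree on $\phi$. Thus, there is $j\in\{i,i+1\}$ such that $S_j$ and $G_j$ disagree on $\phi$. By Lemma~\ref{copies}, so do $\omega S_j$ and $\omega G_j$.

Each of these two structures is isomorphic to a substructure of the other. Indeed, a sum of substructures is a substructure of the sum. In one direction, $S_j$ is a substructure of $G_j$. In the other, $\omega G_j$ is a sum of countably many copies of $S_j,\dots,S_L$, each of which is a substructure of $S_j$. By composing the two embeddings repeatedly, we obtain an infinite chain whose stages are alternately isomorphic to $\omega S_j$ and $\omega G_j$. Formula $\phi$ changes its value at each step of this chain.
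\end{proof}

The argument does not depend on the announcements being about data. If all atoms are permanent and all trusted datasets are empty, then our structures are the models of multiagent S5 with distributed knowledge. Thus, a formula of that logic with $n$ knowledge subformulae that changes its value $2^n$ times along a descending sequence of submodels does so infinitely often along another such sequence.

\subsection{Lower Bound}

\begin{theorem}\label{change lower theorem}
For each $n\ge 1$, there is a belief $\delta$ with $2n$ belief subformulae and no atomic propositions such that $\ch(\delta)=2^n-1$. If $|P|\ge n$, then there is a belief $\delta$ with $n$ belief subformulae such that $\ch(\delta)=2^n-1$.
\end{theorem}
\begin{proof}
For the first statement, let $q_k=\neg\B^{t_k}_x\bot$, where $x,t_1,\dots,t_n$ are distinct variables. For the second, let $q_1,\dots,q_n$ be distinct permanent atoms. The {\em number} of a world is the integer whose binary digits are the values of $q_1,\dots,q_n$, starting with the most significant one. By Lemma~\ref{persistence}, the number of a world cannot increase along a chain. Thus, neither can the largest number $M$ of a world in a stage. Define
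$$
\delta_k=\K_\varnothing\neg\Big(q_k\wedge\bigwedge_{j<k}(\delta_j\vee q_j)\Big).
$$
We claim that $\delta_k$ is false iff the $k$-th digit of $M$ is 1. By induction, the conjunction over $j<k$ holds in a world iff, among the first $k-1$ digits, its number has 1 wherever $M$ does. Because $M$ is the largest number, this means that the two numbers have the same first $k-1$ digits. Some world of this kind satisfies $q_k$ iff the $k$-th digit of $M$ is 1. This proves the claim.

Hence, $\delta=\delta_n$ says that $M$ is even, and so $\ch(\delta)\le 2^n-1$. For the equality, take one world with each of the numbers $0,\dots,2^n-1$, let $\sim_x$ be the identity, and let world $0$ be the root. Remove the other worlds one at a time in decreasing order.
\end{proof}

\section{Reversals of Belief}\label{reversal section}

The proof of Theorem~\ref{change theorem} uses the fact that each sum satisfies either $\phi$ or $\neg\phi$. It breaks down for reversals, because in a sum the agent might believe neither statement. In this section, we construct chains from the histories of individual worlds instead.

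\subsection{Tree Construction}

Fix formulae $\alpha$ and $\beta$. Let $\Sigma$ be the set of their belief subformulae, and let $n\ge 1$ be such that $|\Sigma|\le n$. A {\em profile} is a subset of $\Sigma$. For profiles $a$ and $b$, we write $a\equiv_Xb$ if they contain the same formulae $\B^T_Y\psi$ with $Y\subseteq X$. A {\em word} is a nonempty finite sequence of profiles.

Consider a triple $\tau=(T_\tau,A_\tau,\bar\tau)$, where $T_\tau$ and $A_\tau$ are sets of variables and atoms that occur in $\alpha$ or $\beta$, and $\bar\tau$ is a profile. Each subformula $\chi$ of $\alpha$ or $\beta$ is a Boolean combination of atoms and members of $\Sigma$. We write $\tau\models\chi$ if this combination is true when exactly the members of $A_\tau\cup\bar\tau$ are true.

\begin{definition}\label{type}
Triple $\tau$ is a type if $\tau\models\psi$ whenever $\B^T_X\psi\in\bar\tau$ and $T\subseteq T_\tau$. A run is a nonempty finite or infinite sequence of types $\tau_0\tau_1\dots$ that have the same first component and the same permanent atoms. Its trace is $\bar\tau_0\bar\tau_1\dots$
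\end{definition}

Each world of a structure has a type, formed by the relevant variables that are trustworthy in it and the relevant atoms and beliefs that are true in it. The types of one world along a chain form a run. A type remains a type if its first component is made smaller.

\begin{definition}\label{witness}
Let $a_0\dots a_\ell$ be a word and let $\sigma=\B^T_X\psi\in\Sigma\setminus a_\ell$. A $\sigma$-witness for this word is a run $\tau_0\dots\tau_\ell$ such that $T\subseteq T_{\tau_\ell}$, $\tau_\ell\not\models\psi$, and $\bar\tau_i\equiv_Xa_i$ for each $i\le\ell$.
\end{definition}

\begin{definition}\label{closed}
A set $H$ of words is closed if, for each $a_0\dots a_\ell\in H$,
\begin{enumerate}
\item all nonempty prefixes of this word belong to $H$,
\item for each $\sigma\in\Sigma\setminus a_\ell$, this word has a $\sigma$-witness whose trace belongs to $H$.
\end{enumerate}
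\end{definition}

Let $H$ be closed, and let $\rho_0$ be a run such that all nonempty finite prefixes of its trace belong to $H$. We define a chain whose worlds are the sequences
$$
u=\rho_0,\sigma_1,\rho_1,\dots,\sigma_k,\rho_k\qquad(k\ge0)
$$
in which each $\rho_j$, for $j\ge 1$, has its trace in $H$ and is a $\sigma_j$-witness for a nonempty finite prefix of the trace of $\rho_{j-1}$. These sequences form a tree with root $\rho_0$. If $\sigma_k=\B^T_X\psi$, then the edge between $u$ and its parent is labelled with $X$. Let $u\sim_xv$ if $x$ belongs to all labels on the simple path between $u$ and $v$.

By $u(i)$ we denote the type at position $i$ of the last run $\rho_k$ of $u$, if this position exists. Let $W_i$ be the set of all worlds for which it does. Stage $S_i$ has the set of worlds $W_i$. In this stage, $\mathcal{T}_u=T_{u(i)}$, and the atoms true in $u$ are those in $A_{u(i)}$. By Definition~\ref{type}, these stages form a chain.

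\subsection{Properties of the Construction}

\begin{lemma}\label{truth lemma}
$S_i,u\models\chi$ iff $u(i)\models\chi$, for each $u\in W_i$ and each subformula $\chi$ of $\alpha$ or $\beta$.
\end{lemma}
\begin{proof}
We use induction on $\chi$. Only the case $\chi=\B^T_X\psi$ needs an argument.

\noindent$(\Rightarrow):$ Suppose that $\chi$ is not in the profile of $u(i)$. The trace of $u(0)\dots u(i)$ belongs to $H$. Thus, it has a $\chi$-witness $\rho$ with trace in $H$. Let $v$ be the sequence $u,\chi,\rho$. Then, $v\in W_i$, $u\sim_Xv$, $T\subseteq\mathcal{T}_v$, and $v(i)\not\models\psi$. Hence, $S_i,u\not\models\chi$ by the induction hypothesis.

\noindent$(\Leftarrow):$ Suppose that $\chi$ is in the profile of $u(i)$. Consider any $v\in W_i$ such that $u\sim_Xv$ and $T\subseteq\mathcal{T}_v$. The last run of a world is no longer than that of its parent, so the path between $u$ and $v$ lies in $W_i$. Each label on this path includes $X$. Thus, by Definition~\ref{witness}, applied to each edge, $\chi$ is in the profile of $v(i)$. Then, $v(i)\models\psi$ by Definition~\ref{type}. Therefore, $S_i,v\models\psi$ by the induction hypothesis.
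\end{proof}

Let $H^*$ be the set of the traces of the runs of the roots of all finite chains.

\begin{lemma}\label{real traces}
Set $H^*$ is closed and contains all nonempty subsequences of its words.
\end{lemma}
\begin{proof}
A nonempty subsequence of a chain is a chain. If $\sigma=\B^T_X\psi$ is false at the root of the last stage, then this stage has a world $v$ that refutes it. World $v$ belongs to all stages and lies in the $X$-class of the root in each of them. Thus, its run is a $\sigma$-witness. Its trace belongs to $H^*$ because $v$ can be made the root.
\end{proof}

We now single out the words $abc$ of length three in which the part $ab$ can be repeated arbitrarily.

\begin{definition}\label{elimination}
Let $Q_0$ be the set of all words of length three. Let $abc\in Q_{j+1}$ if
\begin{enumerate}
\item $abc$, $aba$, and $abb$ belong to $Q_j$,
\item for each $\sigma\in\Sigma\setminus c$, word $abc$ has a $\sigma$-witness whose trace belongs to $Q_j$.
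\end{enumerate}
Finally, let $Q=Q_{8^n}$.
\end{definition}

The sets $Q_j$ decrease, each of them determines the next one, and $|Q_0|\le 8^n$. Thus, $Q_{8^n+1}=Q$. In other words, each word in $Q$ satisfies both conditions with $Q$ in place of $Q_j$. Let $D=4^n$, which bounds the number of pairs of profiles.

\begin{lemma}\label{long words}
If $(ab)^{D^j}c\in H^*$, then $abc\in Q_j$.
\end{lemma}
\begin{proof}
We use induction on $j$. The case $j=0$ is trivial. Suppose that $(ab)^mc\in H^*$, where $m=D^{j+1}>D^j$. The words $(ab)^{D^j}c$, $(ab)^{D^j}a$, and $(ab)^{D^j}b$ are its subsequences. Hence, item~1 of Definition~\ref{elimination} holds by Lemma~\ref{real traces} and the induction hypothesis.

Let $\sigma\in\Sigma\setminus c$. By Lemma~\ref{real traces}, the word $(ab)^mc$ has a $\sigma$-witness $\tau_1\tau'_1\dots\tau_m\tau'_m\tau$ with trace in $H^*$. Some pair of profiles $(a',b')$ equals $(\bar\tau_i,\bar\tau'_i)$ for at least $D^j$ indices $i$. Thus, $(a'b')^{D^j}\bar\tau\in H^*$, and so $a'b'\bar\tau\in Q_j$ by the induction hypothesis. For any one of these indices, $\tau_i\tau'_i\tau$ is a $\sigma$-witness for $abc$ with trace $a'b'\bar\tau$. This proves item~2.
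\end{proof}

\begin{lemma}\label{pumping}
The set $H_Q$ of all words $a_0\dots a_{\ell-1}c$ such that $\ell\ge0$ and $a_0,\dots,a_{\ell-1}\in\{a,b\}$ for some $abc\in Q$ is closed.
\end{lemma}
\begin{proof}
Each proper nonempty prefix of such a word belongs to $H_Q$ because $aba,abb\in Q$. Let $\sigma\in\Sigma\setminus c$, and let $\tau\tau'\tau''$ be a $\sigma$-witness for $abc$ with trace in $Q$. Put $\tau_i=\tau$ if $a_i=a$ and $\tau_i=\tau'$ otherwise. Then, $\tau_0\dots\tau_{\ell-1}\tau''$ is a $\sigma$-witness for $a_0\dots a_{\ell-1}c$, and its trace belongs to $H_Q$.
\end{proof}

\subsection{Upper Bound: Final Step}

\begin{theorem}[threshold for pairs]\label{pair theorem}
If $n\ge1$ and formulae $\alpha$ and $\beta$ together have at most $n$ belief subformulae, then the following are equivalent:
\begin{enumerate}
\item $\alpha$ and $\beta$ oscillate,
\item $\alt(\alpha,\beta)\ge 2^{2^{4n+1}}$,
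\item there is a run $\tau\tau'$ such that $\tau\models\alpha$, $\tau'\models\beta$, and $\bar\tau\bar\tau'\bar\tau\in Q$.
\end{enumerate}
\end{theorem}
\begin{proof}
Item 1 clearly implies item 2.

\noindent$(2\Rightarrow3):$ Let $m=D^{8^n+1}+1$. Because $2n\cdot 8^n\le 16^n$ and $2n+2\le 16^n$,
$$
2m\le 2^{2n(8^n+1)+2}\le 2^{2^{4n+1}}.
$$
Thus, an alternating sequence with $2m+1$ terms is realisable. Hence, so is the sequence $\alpha,\beta,\dots,\alpha,\beta$ with $2m$ terms. Let $\tau_1\tau_1'\dots\tau_m\tau'_m$ be the run of the root of a chain that realises it. Some pair $(a,b)$ equals $(\bar\tau_i,\bar\tau'_i)$ for more than $D^{8^n}$ indices $i$. Then, $(ab)^{D^{8^n}}a\in H^*$ by Lemma~\ref{real traces}, and $aba\in Q$ by Lemma~\ref{long words}. For any one of these indices, $\tau_i\tau'_i$ is the required run.

\noindent$(3\Rightarrow1):$ By item~1 of Definition~\ref{elimination}, also $\bar\tau\bar\tau'\bar\tau'\in Q$. Thus, all nonempty finite prefixes of the trace of the infinite run $\rho_0=\tau\tau'\tau\tau'\dots$ belong to $H_Q$. By Lemma~\ref{pumping}, the tree construction applies to $H_Q$ and $\rho_0$. By Lemma~\ref{truth lemma}, the resulting chain realises $\alpha,\beta,\alpha,\dots$
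\end{proof}

The pair of formulae in the definition of $\rev(\B^T_X\phi)$ has one more belief subformula than $\B^T_X\phi$. This gives the following.

\begin{corollary}[threshold for reversals]\label{reversal corollary}
If a belief $\delta$ has $n$ belief subformulae and $\rev(\delta)\ge 2^{2^{4n+5}}$, then $\delta$ is reversed infinitely often along some sequence of announcements in some model.
\end{corollary}

\subsection{Lower Bound}

Let $m\ge1$ and $h=2^m-1$. We describe a binary tree of height $h$ in which each leaf can change its value once and each inner node compares the values of its two children. The value of a node is stored in a local copy of formula~(\ref{oscillator}). All variables named below are distinct. For $0\le j\le m$, put
$$
q_j=\B^{t_j}_{xy}\bot,\qquad q'_j=\B^{t'_j}_{xy}\bot,\qquad \val=\K_{xy}\neg\B^s_{xyz}\bot.
$$
The {\em level} of a world is the integer whose binary digits are the values of $q_m,\dots,q_1$, the last one being the least significant. Formula $q_0$ will tell right children from left ones. The {\em children} of a world of odd level are the worlds of even level in its $x$-class. The children of a world of even level are the worlds of odd level in its $y$-class. Define
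\begin{align*}
\N\chi&=(q_1\to\K_x(\neg q_1\to\chi))\wedge(\neg q_1\to\K_y(q_1\to\chi)),\\
\leaf&=\neg q_1\wedge\dots\wedge\neg q_m,\\
d_j&=\big(q_j\leftrightarrow(q_1\vee\dots\vee q_{j-1})\big)\qquad(1\le j\le m),
\end{align*}
where the empty disjunction is $\bot$. Formula $\N\chi$ says that all children satisfy $\chi$. In a world of level $i>0$, the values of $d_m,\dots,d_1$ are the digits of $i-1$. Let $\theta$ be the conjunction of the following formulae:
\begin{align}
&q_j\leftrightarrow\neg q'_j\qquad(0\le j\le m),\label{rigid}\\
&\leaf\to(\val\leftrightarrow\B^t_{xy}\bot),\label{leaves}\\
&\neg\leaf\to((d_j\to\N q_j)\wedge(\neg d_j\to\N\neg q_j))\qquad(1\le j\le m),\label{levels}\\
&\neg\leaf\to(\neg\N q_0\wedge\neg\N\neg q_0),\label{sides}\\
&(\neg\leaf\wedge\val)\to(\N\val\vee\N\neg\val),\label{agree}\\
&(\neg\leaf\wedge\neg\val)\to(\N(\val\leftrightarrow q_0)\vee\N(\val\leftrightarrow\neg q_0)).\label{disagree}
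\end{align}

\begin{lemma}\label{tree bound}
Suppose that $\theta$ holds in all worlds of all stages of a finite chain. If a world $u$ of the last stage has level $i$, then $\val$ changes its value in $u$ at most $2^i$ times along the chain.
\end{lemma}
\begin{proof}
Formulae $q_j$ and $q'_j$ are positive. Thus, by Lemma~\ref{persistence} and~(\ref{rigid}), the value of $q_j$ in a world is the same at all stages that contain this world. We use induction on $i$. If $i=0$, then the statement follows from~(\ref{leaves}) and Lemma~\ref{persistence}.

Let $i>0$. By~(\ref{sides}), at the last stage, $u$ has a child $u_0$ in which $q_0$ is false and a child $u_1$ in which it is true. They have level $i-1$ by~(\ref{levels}). They are children of $u$, with the same values of $q_0$, at all earlier stages as well. By~(\ref{agree}) and~(\ref{disagree}), at each stage, $\val$ is true in $u$ iff it has the same value in $u_0$ and $u_1$. Hence, each change in $u$ comes with a change in $u_0$ or $u_1$. By the induction hypothesis, there are at most $2^{i-1}+2^{i-1}$ of these.
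\end{proof}

Next, we arrange for the agent to suspend judgement when $\theta$ fails somewhere. Put
\begin{align*}
\mu&=\neg\B^e_{xy}\bot\wedge\neg\B^f_{xy}\bot\wedge\B^f_{xy}\B^e_{xyz}\bot,\\
\phi_m&=\mu\wedge(\K_\varnothing\theta\to\val)\wedge(\neg\K_\varnothing\theta\to\B^e_{xyz}\bot).
\end{align*}

\begin{lemma}\label{suspension}
Formula $\K_{xy}\phi_m$ is equivalent to $\mu\wedge\K_\varnothing\theta\wedge\val$. Formula $\K_{xy}\neg\phi_m$ is equivalent to $\neg\mu\vee(\K_\varnothing\theta\wedge\neg\val)$.
\end{lemma}
\begin{proof}
Formulae $\mu$, $\K_\varnothing\theta$, and $\val$ are constant on each $xy$-class. If $\mu$ is false on a class, then so is $\phi_m$. If $\mu$ and $\K_\varnothing\theta$ are true, then $\phi_m$ has the value of $\val$. In the remaining case, $\mu$ is true and $\phi_m$ has the value of $\B^e_{xyz}\bot$. By $\mu$, the class contains a world where $e$ is trustworthy and a world where $f$ is trustworthy. Formula $\B^e_{xyz}\bot$ is false in the former and, by the last conjunct of $\mu$, true in the latter. Thus, neither belief holds.
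\end{proof}

\begin{theorem}\label{reversal lower theorem}
For each $m\ge 1$, the belief $\K_{xy}\phi_m$ has $O(m)$ belief subformulae, $O(m^2)$ symbols, and no atomic propositions. It satisfies
$$
2^{2^m-1}\le\rev(\K_{xy}\phi_m)\le 2^{2^m-1}+2.
$$
\end{theorem}
\begin{proof}
The size bounds can be read off the definitions. Because $\sim_{xy}$ is reflexive, $\rev(\K_{xy}\phi_m)=\alt(\K_{xy}\phi_m,\K_{xy}\neg\phi_m)$.

\vspace{1mm}\noindent{\em Upper bound.} Consider a finite chain with at least two stages along which these two formulae alternate. After dropping at most two stages, it starts and ends with $\K_{xy}\phi_m$. By Lemma~\ref{suspension}, $\mu$ holds at the first and the last stages. Its first two conjuncts are negations of positive formulae, and its third conjunct is positive. Thus, $\mu$ holds at all stages by Lemma~\ref{persistence}. Then, by Lemma~\ref{suspension}, $\K_\varnothing\theta$ holds at all stages, and $\val$ changes at the root at each step. The level of the root is at most $h$. Hence, there are at most $2^h$ steps by Lemma~\ref{tree bound}.

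\vspace{1mm}\noindent{\em Lower bound.} Take a complete binary tree with leaves $1,\dots,2^h$ at level $0$ and the top node at level $h$. At stage $i\in\{0,\dots,2^h\}$, call leaf $l$ {\em on} if $l\le i$. Call an inner node on if both or neither of its children are on. At each step exactly one leaf switches, and so does the top node.

Replace each node with a block of worlds. An $x$-class consists of the blocks of a node of odd level and of its children. A $y$-class consists of the blocks of a node of even level and of its children, if it has any. The block of the top node, whose level is odd, is a $y$-class on its own. Thus, the $xy$-classes are exactly the blocks. The block of a node consists of the following $z$-classes:
\begin{enumerate}
\item Two one-world classes that are present at all stages. Variables $s$ and $e$ are trustworthy in the first, and $s$ and $f$ in the second.
\item One class for each stage $i$ at which the node is off. It contains a world present at stages $0,\dots,i$ in which $s$ is not trustworthy. If $i>0$, it also contains a world present at stages $0,\dots,i-1$ in which $s$ is trustworthy.
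\item If the node is leaf $l$, a one-world class present at stages $0,\dots,l-1$, in which $s$ and $t$ are trustworthy.
\end{enumerate}
Let $b_m,\dots,b_1$ be the digits of the level of the node, and let $b_0$ be 1 for a right child and 0 otherwise. In all worlds of its block, $t'_j$ is trustworthy if $b_j=1$ and $t_j$ is trustworthy if $b_j=0$. Nothing else is trustworthy. The root is one of the worlds from item~1 in the top block.

At each stage, $q_j$ has the value $b_j$ throughout a block, and $q'_j$ has the opposite value. Formula $\mu$ holds by item~1. At stage $i$, a block has a nonempty $z$-class without a world in which $s$ is trustworthy iff it has a class for stage $i$ in item~2. Hence, $\val$ holds in a block iff its node is on. By item~3, $\B^t_{xy}\bot$ holds in the block of a leaf iff this leaf is on. Finally, the children of a world are the worlds in the blocks of the children of its node. Thus, (\ref{rigid})--(\ref{disagree}) hold everywhere at all stages. By Lemma~\ref{suspension}, the belief is reversed at each of the $2^h$ steps.
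\end{proof}

By Theorem~\ref{change theorem}, for large $m$ this belief can be adopted and given up infinitely often. Only its reversals are limited.

\section{Positive Formulae}\label{positive section}

By Lemma~\ref{persistence}, a Boolean combination of permanent atoms and $k$ positive formulae changes at most $k$ times. In this section, we show that every bound on the number of changes arises in this way. The argument combines the method of alternating chains~\cite{a65} with Lemma~\ref{truth lemma}. Our structures are first-order structures, and, because datasets in formulae are finite, formulae have first-order translations. Thus, we can use the compactness theorem.

Write $S\le S'$ if each positive formula true at the root of $S$ is true at the root of $S'$. In this case, the two roots satisfy the same permanent atoms. By Lemma~\ref{persistence}, the stages of a chain are increasing in this preorder.

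\begin{lemma}\label{preorder}
For any formulae $\alpha,\beta$ and any structures $S_0\le\dots\le S_\ell$, there is a chain whose $i$-th stage agrees with $S_i$ on $\alpha$ and $\beta$ for each $i\le \ell$.
\end{lemma}
\begin{proof}
Let $H$ consist of the words formed by the profiles of the roots of all finite sequences $S_0\le\dots\le S_\ell$. We show that $H$ is closed. It clearly contains the nonempty prefixes of its words. Consider such a sequence and a formula $\sigma=\B^T_X\psi\in\Sigma$ that is false in $S_\ell$.

Call a structure $R$ a {\em neighbour} of $S_i$ if $T$ is trustworthy in the root of $R$ and the $X$-class of this root contains a world that satisfies the same formulae as the root of $S_i$. We find neighbours $R_0\le\dots\le R_\ell$ of $S_0,\dots,S_\ell$ by downward induction. To obtain $R_\ell$, move the root of $S_\ell$ to a world that refutes $\sigma$.

Suppose that $R_{i+1}$ is given, and let $\gamma$ be a positive formula that is false in it. Then, $\B^T_X\gamma$ is false in $S_{i+1}$. This formula is positive, so it is false in $S_i$. By moving the root of $S_i$, we obtain a neighbour of $S_i$ in which $\gamma$ is false. The positive formulae that are false in $R_{i+1}$ are closed under finite disjunctions. Being a neighbour of $S_i$ is expressed by a first-order theory with one additional constant. Hence, by compactness, $S_i$ has a neighbour $R_i$ in which all these formulae are false. Thus, $R_i\le R_{i+1}$.

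Take the types of the roots of $R_0,\dots,R_\ell$ and reduce their first components to $T$. The result is a $\sigma$-witness whose trace belongs to $H$. Therefore, $H$ is closed.

Finally, take the types of the roots of the structures in the statement and reduce their first components to $\varnothing$. Apply the tree construction and Lemma~\ref{truth lemma} to $H$ and this run.
\end{proof}

Formula $\delta$ {\em separates} $\alpha$ from $\beta$ if $\alpha\to\delta$ and $\beta\to\neg\delta$ are valid.

\begin{lemma}\label{separation}
If the sequence $\alpha,\beta,\alpha,\dots$ with $k+1$ terms is not realisable, then a Boolean combination of at most $k$ positive formulae separates $\alpha$ from $\beta$.
\end{lemma}
\begin{proof}
We use induction on $k$, for all pairs of formulae at once. If $k=0$, then $\alpha$ is unsatisfiable and $\bot$ is a separator. Let $k>0$, and let $\Gamma$ be the set of all positive $\gamma$ such that $\alpha\to\gamma$ is valid.

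Suppose that, for each $\gamma\in\Gamma$, the sequence $\beta\wedge\gamma,\alpha,\beta\wedge\gamma,\dots$ with $k$ terms is realisable. Set $\Gamma$ is closed under finite conjunctions, and chains with $k$ stages form a first-order definable class. Thus, by compactness, there is a chain $S_1,\dots,S_k$ that realises $\beta,\alpha,\dots$ and in which $S_1$ satisfies all of $\Gamma$. Then, no finite disjunction of positive formulae that are false in $S_1$ belongs to $\Gamma$. By compactness again, there is a structure $S_0\models\alpha$ in which all these formulae are false. Hence, $S_0\le S_1\le\dots\le S_k$. By Lemma~\ref{preorder}, this contradicts the assumption of the lemma.

Thus, for some $\gamma\in\Gamma$, the induction hypothesis gives a Boolean combination $\delta$ of at most $k-1$ positive formulae that separates $\beta\wedge\gamma$ from $\alpha$. Then, $\gamma\wedge\neg\delta$ separates $\alpha$ from $\beta$.
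\end{proof}

\begin{theorem}\label{positive theorem}
For each $k\ge0$, we have $\ch(\phi)\le k$ iff $\phi$ is equivalent to a Boolean combination of permanent atoms and at most $k$ positive formulae.
\end{theorem}
\begin{proof}
$(\Leftarrow):$ This follows from Lemma~\ref{persistence}.

\noindent$(\Rightarrow):$ Let $\lambda$ range over the conjunctions of literals that fix the values of the permanent atoms of $\phi$. We first show that one of the two alternating sequences of $\lambda\wedge\phi$ and $\lambda\wedge\neg\phi$ with $k+1$ terms is not realisable.

For a structure $S$, let $O(S)$ be the one-world structure in which nothing is trustworthy, the volatile atoms are false, and the permanent atoms are as in the root of $S$. Then, $S\le O(S)$ by induction on positive formulae. Indeed, $\B^T_X\gamma$ is true in $O(S)$ if $T\ne\varnothing$, while $\K_X\gamma$ implies $\gamma$ in $S$ and is equivalent to $\gamma$ in $O(S)$. For $S\models\lambda$, the value of $\phi$ in $O(S)$ depends only on $\lambda$. If both sequences were realisable, then one of them would be realised by a chain $S_0,\dots,S_k$ that ends with the opposite value. Lemma~\ref{preorder}, applied to $S_0\le\dots\le S_k\le O(S_k)$, would give $\ch(\phi)\ge k+1$.

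Hence, by Lemma~\ref{separation}, for each $\lambda$ there are positive formulae $\gamma^\lambda_1,\dots,\gamma^\lambda_k$ and a Boolean function $F_\lambda$ such that $\lambda\to(\phi\leftrightarrow F_\lambda(\gamma^\lambda_1,\dots,\gamma^\lambda_k))$ is valid. The formulae $\gamma_i=\bigvee_\lambda(\lambda\wedge\gamma^\lambda_i)$ are positive, and $\phi$ is equivalent to $\bigvee_\lambda(\lambda\wedge F_\lambda(\gamma_1,\dots,\gamma_k))$.
\end{proof}

The two thresholds now become a gap between defining and separating.

\begin{corollary}\label{gap corollary}
If a formula with $n$ belief subformulae is equivalent to a Boolean combination of permanent atoms and positive formulae, then $2^n-1$ positive formulae suffice. In contrast, $\K_{xy}\phi_m$ can be separated from $\K_{xy}\neg\phi_m$ by such a combination, but only by one with at least $2^{2^m-1}$ positive formulae.
\end{corollary}
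\begin{proof}
The first statement follows from Theorems~\ref{change theorem} and~\ref{positive theorem}. A separator exists by Theorem~\ref{reversal lower theorem} and Lemma~\ref{separation}. Each separator changes its value at each reversal, so the lower bound follows from Theorems~\ref{reversal lower theorem} and~\ref{positive theorem}.
\end{proof}

\section{Decision Procedure}\label{algorithm section}

Although a finite number of reversals can be doubly exponential, its finiteness can be decided in exponential time. We assume that the input indicates which of its atomic propositions are permanent.

\begin{theorem}\label{complexity theorem}
Given a belief $\delta$, it is EXPTIME-complete to decide whether $\ch(\delta)$ is finite. The same is true for $\rev(\delta)$, and for $\alt(\alpha,\beta)$ given formulae $\alpha$ and $\beta$.
\end{theorem}
\begin{proof}
For the upper bound, it suffices to check item~3 of Theorem~\ref{pair theorem}. Compute the normal forms and list all types, of which there are at most exponentially many. Then, compute $Q$ by Definition~\ref{elimination}. This takes $8^n$ rounds, each of which compares all words of length three with all runs of length three. Finally, inspect all runs of length two.

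For the lower bound, we use the EXPTIME-hardness of satisfiability for the basic modal logic with modality $\Box$ and universal modality ${\sf A}$~\cite{h96}. Let $\chi$ be a formula of that logic, and let $p_0$ be a new atomic proposition. Let the translation $(\cdot)^*$ keep atomic propositions, commute with the Boolean connectives, and satisfy
$$
(\Box\psi)^*=\K_x(\neg p_0\to\K_y(p_0\to\psi^*)),\qquad({\sf A}\psi)^*=\K_\varnothing(p_0\to\psi^*).
$$
Then, $\chi$ is satisfiable iff $\eta=\neg\K_\varnothing\neg(p_0\wedge\chi^*)$ is satisfiable. Indeed, a Kripke model gives a structure whose worlds are its states and its edges, with $p_0$ true exactly in the states. An $x$-class is a state with its outgoing edges, and a $y$-class is a state with its incoming edges. Conversely, a structure gives a Kripke model on its $p_0$-worlds, with an edge from $u$ to $v$ if $u\sim_xu'\sim_yv$ for some world $u'$ in which $p_0$ is false. In both cases, by induction, $\psi$ and $\psi^*$ hold in the same states.

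Let $\delta=\K_\varnothing(\eta\wedge o)$, where $o$ is formula~(\ref{oscillator}). If $\eta$ is unsatisfiable, then so is $\delta$, and $\ch(\delta)=\rev(\delta)=0$. Otherwise, let $S\models\eta$, and let $S_0,S_1,\dots$ be the chain from Figure~\ref{radar figure}. Form a chain whose $i$-th stage consists of the pairs of a world of $S$ and a world of $S_i$. Read $\sim_x$, $\sim_y$, and the atoms from the first coordinate. Read the other relations and the sets $\mathcal{T}_u$ from the second. By Lemma~\ref{morphism}, $\eta\wedge o$ is true everywhere at even stages and false everywhere at odd stages. Thus, $\ch(\delta)=\rev(\delta)=\infty$. Since EXPTIME is closed under complement, all three problems are EXPTIME-hard.
\end{proof}

\section{Conclusion}\label{conclusion section}

The examples in~\cite{jnz25} treat losing a belief and acquiring the opposite one side by side. Counting these events separates them. With infinitely many data variables, the largest finite number of changes of a belief with $n$ belief subformulae is $2^{\Theta(n)}$, and it is exactly $2^n-1$ if there are at least $n$ permanent atomic propositions. The largest finite number of reversals is $2^{2^{\Theta(n)}}$.

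We have not determined the exact threshold for changes when $P=\varnothing$, nor the constant in the threshold for reversals. Also, the beliefs in Theorem~\ref{change lower theorem} are short only if repeated subformulae are shared. We do not know whether a finite number of changes can be superpolynomial in the length of a formula written out in full.

\end{document}
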